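# A Short Proof that the Value of Learning is Non-negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pay-per-click auctions rank an ad by its bid times an estimate of its click-through rate, and the estimate is refined only when the ad is shown. Li, Mahdian, and McAfee proved that when such an auction is repeated without exploration, an advertiser's optimal bid is at least her value per click. In this paper, we first give a simpler proof of this theorem, for arbitrary priors and price distributions. The proof evaluates a single strategy, which keeps the bid per impression constant forever. It needs neither a simulation of optimal play nor convexity of the value function. Second, by letting this strategy change its bid per impression once, we prove strict overbidding under uniform distributions, and we bound its size from both sides.

## 1 Introduction

Search engines charge advertisers for clicks, but what they allocate is impressions. The conversion between the two uses an estimated click-through rate, which is updated each time the ad is displayed. Winning an auction therefore has two effects for an advertiser: it may bring a click now, and it changes the terms on which she competes later.

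Li, Mahdian, and McAfee [7] showed that the second effect is never a reason to bid low. In a repeated second-price auction with Bayesian estimates, the optimal bid is the value per click plus a term that they call the *value of learning*. Their main theorem [7, Theorem 1] says that this term is non-negative. This is not obvious, because the auctioneer learns everything that the advertiser learns, and uses it in setting prices.

We make two points. First, the theorem follows from two estimates of one number, the advertiser's optimal utility in her current state. Let $H(z)$ be the expected surplus of a bidder with value $z$ in a single second-price auction. The optimal utility per round *equals* $H$ of the optimal bid per impression. It is also *at least* $H$ of the current expected value per impression, since the advertiser can offer that amount forever. Monotonicity of $H$ finishes the proof.

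Second, any better strategy gives a better lower bound on the bid in the same way. We use this to prove the strict inequality for uniform distributions, for which [7, Theorem 2] gives a sketch, and we identify two restrictions needed for the rate stated there. The revenue theorem of [7] concerns a separate, one-shot model and is not treated here.

**Previous Work.** We know of two earlier routes to the theorem. Both start from the dynamic programming recurrence, as we do, and then compare optimal utilities before and after a free observation. The proof in [7] has the better-informed advertiser simulate the optimal strategy of the less-informed one, and matches their expected payoffs round by round. The other route is the standard argument for the value of information, going back to Blackwell [2]. One defines the optimal utility for all beliefs, proves that it is convex, writes the prior as an average of posteriors, and applies Jensen's inequality. Our proof dispenses with this comparison. All it uses about the optimal utility after an observation is that it is non-negative.

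The formula for the optimal bid, and the device of rescaling a bid to reach a chosen bid per impression, are taken from [7]. Our argument is an auction version of a classical observation on one-armed bandits [1, 3]: the break-even value of an unknown arm is at least its mean, because one can pull it forever (see also [8, Section 5]). The contribution here is to notice that this observation replaces the simulation or convexity step.

Among related models, Iyer, Johari, and Sundararajan [6] obtain the same form of bid in a mean field equilibrium. Choi and Sayedi [4] study a new advertiser who raises her bid while the publisher learns her click-through rate. Hummel and McAfee [5] find that the efficient exploration bonus is proportional to the variance divided by the number of impressions, which is also the order of our bounds in Section 4.

## 2 Model and Notations

We use the single-slot model of [7]. An advertiser has a value $v>0$ per click and a discount factor $\delta\in(0,1)$. Her clickability $\lambda\in[0,1]$ is drawn from a prior $\mathcal D_\lambda$ and is observed by nobody. Given $\lambda$, each impression is clicked independently with probability $\lambda$. The state $(k,N)$ records $k$ clicks in $N$ impressions, and $\hat\lambda_{k,N}$ is the posterior mean of $\lambda$ in that state.

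In each of infinitely many rounds the advertiser chooses a bid $b\ge0$. We call $z=\hat\lambda_{k,N}b$ her *score*. A price $p\geq 0$ is then drawn from a distribution $\mathcal D_p$, independently of everything else. If $p<z$, the ad is shown and a click costs $p/\hat\lambda_{k,N}$. Thus, whatever the state, an impression won at price $p$ costs $p$ in expectation. We do not assume that $\mathcal D_p$ has a density. Let

$$F(z)=\Pr[p<z],\qquad H(z)=E[(z-p)^+].$$

The function $H$ is non-decreasing. It is strictly increasing wherever it is positive, since $H(y)-H(z)\ge (y-z)F(z)$ for $y>z$.

Let $U(k,N)$ be the supremum of the advertiser's expected discounted utility from the state $(k,N)$. It is at most $v/(1-\delta)$, and it is non-negative because she can always bid zero.

From now on we fix a state and write $\hat\lambda=\hat\lambda_{k,N}$ and $U=U(k,N)$. Expectations are conditional on this state. We assume $\hat\lambda>0$, as otherwise all bids have the same effect. Define

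$$x=v\hat\lambda,\qquad W=\hat\lambda\, U(k+1,N+1)+(1-\hat\lambda)\,U(k,N+1),\qquad \Delta=W-U,$$

where a term of weight zero is omitted. Here $x$ is the expected value of an impression, and $\Delta$ is the expected change in optimal utility caused by observing its outcome.

## 3 Incentives of a learning advertiser

We begin by deriving the optimal bid. If the advertiser wins the first round at price $p$ and continues optimally, she gets $x-p+\delta W$. If she loses, she gets $\delta U$. With $z^*=x+\delta\Delta$, the utility of opening with the score $z$ is therefore

$$Q(z)=\delta U+E\big[(z^*-p)\mathbf 1\{p<z\}\big]. \tag{1}$$

This is largest when she wins exactly at the prices below $z^*$, which the score $\max(z^*,0)$ achieves. Since $U=\sup_z Q(z)$, we get

$$(1-\delta)U=H(z^*). \tag{2}$$

**Theorem 1.** *For every prior, price distribution, and state, we have $\Delta\ge0$. Hence the bid $b^*=v+\delta\Delta/\hat\lambda$ is optimal, and $b^*\ge v$.*

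*Proof.* Let the advertiser hold her score at $x$ forever, by always bidding $x$ divided by the current estimate.[^1] She then wins a round exactly when $p<x$, an event independent of $\lambda$. Each round thus yields $E[(v\lambda-p)\mathbf 1\{p<x\}]=H(x)$ in expectation, and so by (2),

$$H(z^*)=(1-\delta)U\ \ge\ H(x). \tag{3}$$

If $U>0$, then $H$ is strictly increasing from $z^*$ onward, so (3) forces $z^*\ge x$, that is, $\Delta\ge0$. If $U=0$, then $\Delta=W\ge0$. ∎

[^1]: The estimate can reach zero only if the prior is supported on $\{0,1\}$. When it does, $\lambda=0$ almost surely and the advertiser earns $0\ge(v\lambda-p)\mathbf 1\{p<x\}$ in each later round, so (3) still holds.

When $\mathcal D_p$ has gaps, several bids can be optimal, and the theorem covers these as well. For a bid $b<v$, Equation (1) gives

$$Q(x)-Q(\hat\lambda b)=E\big[(z^*-p)\mathbf 1\{\hat\lambda b\le p<x\}\big].$$

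As $z^*\ge x$, the bid $b$ is strictly worse than $v$ unless the two almost surely win at the same prices.

## 4 Value of learning under uniform distributions

The proof of Theorem 1 is now complete. In this section we apply the same method to the case $\mathcal D_\lambda=\mathcal D_p=U[0,1]$. Here $\hat\lambda=\frac{k+1}{N+2}$ and $F(z)=\min(z,1)$ for $z\geq0$. The function $H$ is convex with derivative $F$. It equals $z^2/2$ on $[0,1]$, and $z-\frac12\le z^2/2$ for $z\ge1$.

One more impression moves the estimate to $\frac{k+2}{N+3}$ with probability $\hat\lambda$, and to $\frac{k+1}{N+3}$ otherwise. The new estimate has mean $\hat\lambda$ and variance

$$\sigma^2=\frac{\hat\lambda(1-\hat\lambda)}{(N+3)^2}=\frac{(k+1)(N-k+1)}{(N+2)^2(N+3)^2}.$$

**Theorem 2.** *With a uniform prior and uniform prices, the following hold in every state.*

*(a) $\Delta>0$, and hence $b^*>v$.*

*(b) If $v\hat\lambda_{k+1,N+1}\le1$, and in particular if $v\le 1$, then $\Delta\ge v^2\sigma^2/3$.*

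*(c) $\Delta\le \dfrac{v^2\sigma^2}{2(1-\delta)F(x)}$.*

*Proof.* Let $X_m$ be $v$ times the estimate after $m$ more impressions, so that $E[X_m]=x$. Let the advertiser hold her score at $x$ for $m$ rounds. If she wins all of them, she holds it at $X_m$ from then on. Otherwise she stays at $x$.

The event that she switches depends only on the first $m$ prices, so it is independent of $\lambda$, and it has probability $F(x)^m$. By the computation in Theorem 1, a round after a switch yields $E[H(X_m)]$, and any other round yields $H(x)$. Hence by (2),

$$H(z^*)\ \ge\ H(x)+\big(\delta F(x)\big)^m\big(E[H(X_m)]-H(x)\big). \tag{4}$$

For (a), note that $H$ lies above its tangent at $x$, strictly so at every point below $\min(x,1)$. With positive probability none of the $m$ impressions is clicked. In that case $X_m=v\frac{k+1}{N+m+2}$, which is below $\min(x,1)$ for large $m$. For such $m$ we have $E[H(X_m)]>H(x)$, and (4) gives $z^*>x$.

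For (b), take $m=1$. Since $X_1\in[0,1]$, we have $F(x)=x$ and $E[H(X_1)]-H(x)=v^2\sigma^2/2$. Using $H(z^*)\le (z^*)^2/2$ in (4), we get $(x+\delta\Delta)^2\ge x^2+\delta xv^2\sigma^2$, or

$$\Delta(2x+\delta\Delta)\ge xv^2\sigma^2 .$$

If $\Delta\le x$, this gives $3\Delta\ge v^2\sigma^2$. If $\Delta>x$, then $\Delta>E[X_1]\ge E[X_1^2]\ge v^2\sigma^2$.

For (c), fix any strategy and let $L_t$ be the estimate after $t$ rounds. This is a martingale starting at $\hat\lambda$. Its next increment has conditional variance at most $L_t(1-L_t)/(N+3)^2$, and the expectation of this bound is at most $\sigma^2$ by concavity. Hence $\operatorname{Var}(L_t)\le t\sigma^2$. Since $F$ is 1-Lipschitz,

$$H(y)\le H(x)+F(x)(y-x)+(y-x)^2/2 .$$

The expected utility of round $t+1$ is at most $E[H(vL_t)]$, the best that can be obtained in a single auction, and the last two bounds give

$$E[H(vL_t)]\le H(x)+tv^2\sigma^2/2. \tag{5}$$

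Summing with weights $(1-\delta)\delta^t$, taking the supremum over strategies, and using (2), we obtain

$$\delta\Delta F(x)\ \le\ H(z^*)-H(x)\ \le\ \frac{\delta v^2\sigma^2}{2(1-\delta)}.\qquad∎$$

If $x<1$, part (a) and Equation (1) show that every optimal bid exceeds $v$. If $x\ge1$, the bid $v$ already wins almost surely, and it ties with $b^*$.

For fixed $v$ and $\delta$, parts (b) and (c) give $\Delta=\Theta(N^{-2})$ whenever the hypothesis of (b) holds and $k/N$ stays bounded away from $0$ and $1$. This recovers the bound $\Omega(N^{-2})$ of [7] in the range to which its sketch applies: that calculation assumes scores of at most 1, and ends with a multiple of the same quantity $\sigma^2$.

The rate does not extend to all states and values. At $k=N$, part (c) gives $\Delta=O(N^{-3})$. Also, if $x>1$, then $vL_t\ge1$ for all $t\le(x-1)(N+2)$. Since $H$ is linear on $[1,\infty)$, the last term of (5) can be dropped for these $t$. Therefore $\Delta$ is exponentially small in $N$ when $x\geq 1+\epsilon$ for a fixed $\epsilon>0$.
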